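# The Price of a Threshold: Sharp Reverse Bounds for Mismatch Loss in Top-$k$ Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much is lost when the expected opportunity cost (EOC) of selecting $k$ of $I$ items is replaced by mismatch loss, the upper bound of Goldberger and Rudi (2026a) that measures every item against one optimized affine threshold. We measure the loss by the factor $\gamma$ by which the Gaussian posterior covariance must be inflated for EOC to overtake the bound. With ratings alone, the sharp factor is $2$, uniformly over means, variances, $k$, and $I$. With prior variance $s$ and comparison weight at most $\tau$ per item, it is $2(1+s\tau)$. Under arbitrary correlation, it is $(\pi+o(1))\log I$. For every $\gamma\ge2$, we also determine the worst ratio of the bound to the inflated EOC up to universal constants. For $\gamma<2$ and $2\le k\le I-2$, that ratio is infinite. A by-product is a sharp comparison inequality: the expected top-$k$ sum of arbitrarily dependent normal variables is at most that of independent ones with doubled variances.

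## 1. Introduction

A decision-maker who must pick the best $k$ of $I$ items from ratings and pairwise comparisons would like to steer the evaluations by the EOC of the current selection. This quantity involves order statistics of a correlated posterior and has no usable formula. Goldberger and Rudi (2026a) replace it with *mismatch loss*, which charges each selected item for falling below a threshold and each rejected item for rising above it. They show that this loss bounds EOC from above, let the threshold be an affine function of the unknown utilities, and characterize the best such threshold. We ask whether their bound can be reversed. If it cannot, a budget spent on lowering it may go toward errors that were never likely.

The first decision is how to measure looseness. The ratio of the bound to EOC is unbounded already for four items, because the two can decay at different exponential rates. We instead ask how much the covariance must be inflated for EOC to overtake the bound. Covariance falls roughly in inverse proportion to the number of evaluations, so this factor is a price in units of budget.

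Three lines of work bear on the question. The first is ranking and selection, where Chen et al. (2008) separate the top $k$ from the rest with a constant threshold. For independent items, Goldberger and Rudi (2026b) prove that a threshold-based sampling rule attains at least half the optimal decay exponent. That is a limit statement about one policy on a fixed pool. Our inequalities hold at every Gaussian posterior, and they cover the correlation that comparisons create.

The second line studies the constant-threshold bound itself, which goes back to Lai and Robbins (1976) and Meilijson and Nádas (1979). Known reversals include the correlation gap $e/(e-1)$ for nonnegative values (Agrawal et al. 2012) and the two-sided estimates of Latała and Strzelecka (2019) for the largest absolute coordinates of uncorrelated log-concave vectors. These control the whole expected top-$k$ sum up to a factor. They do not control EOC, which is the possibly exponentially small excess of that sum over the top-$k$ sum of the means.

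The third line is Gaussian comparison. The Sudakov–Fernique inequality allows nonzero means (Chatterjee 2005) but requires joint normality. The closest result is due to van Handel (2025), who builds on Liu (2025) to compare the maxima of subgaussian and Gaussian processes with arbitrary means. For $k=1$ and independent items, it gives a reverse bound with an unspecified universal inflation. We obtain the sharp inflation for every $k$. We know of no earlier reverse bound for the optimized affine threshold.

Our approach has two parts. When the slope of the threshold is fixed, a heat-flow argument shows that the worst case always consists of two tied items. When the slope is optimized, we give each item a loss allowance and choose the threshold that minimizes the largest relative overrun. The items attaining that maximum must surround the threshold geometrically, which forces EOC to be large.

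We set up the problem in §2, treat ratings and structured comparisons in §3, and allow arbitrary correlation in §4. §5 translates the results into budgets, and §6 concludes. The appendices contain the full proofs.

## 2. Model and objective

### 2.1. The posterior

The utilities have posterior $\theta\sim N(\mu,\Sigma)$ on $\mathbb R^I$, with $\Sigma$ positive definite and $1\le k<I$. We call $\Sigma$ an *evaluation covariance* with prior variance $s$ if
$$
\Sigma^{-1}=\operatorname{diag}(c_1,\dots,c_I)+\sum_{i<j}c_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad c_i\ge 1/s,\quad c_{ij}=c_{ji}\ge0. \tag{1}
$$
Its *comparison weight* is $\max_i\sum_{j\ne i}c_{ij}$.

In the probit model of Goldberger and Rudi (2026a) with prior $N(0,s\operatorname{Id})$, the Hessian of the negative log-posterior has the form (1). Ratings contribute to $c_i$ and comparisons to $c_{ij}$. The Laplace precision is this Hessian at the mode, and the Gaussian variational precision is an average of it (Opper and Archambeau 2009). Since $0<-(\log\Phi)''<1$, a comparison with accuracy parameter $\beta_1$ adds at most $\beta_1^2$ to $c_{ij}$.

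### 2.2. Mismatch loss

Let $\operatorname{top}_k$ denote the sum of the $k$ largest coordinates, and let $S$ index $k$ largest means. Then
$$
\mathrm{EOC}(\mu,\Sigma)=\mathbb E\operatorname{top}_k(\theta)-\operatorname{top}_k(\mu).
$$
The mismatch loss of a threshold $a=a(\theta)$ is
$$
\sum_{i\in S}(a-\theta_i)^++\sum_{j\notin S}(\theta_j-a)^+=ka+\sum_{i=1}^I(\theta_i-a)^+-\sum_{i\in S}\theta_i. \tag{2}
$$
Its expectation is at least EOC, with equality if $a$ always lies between the $k$th and $(k+1)$th largest utilities (Goldberger and Rudi 2026a, Lemma 1). For the affine threshold $a=q+b^\top(\theta-\mu)$, let $\mathrm{ML}_b(\mu,\Sigma)$ be this expectation minimized over $q$. Let $\mathrm{ML}=\min_b\mathrm{ML}_b$.

It helps to view the items as points. Write $\theta_i=\mu_i+\langle x_i,Z\rangle$, where $x_i=\Sigma^{1/2}e_i$ and $Z$ is a standard normal vector. The threshold is then $q+\langle y,Z\rangle$ with $y=\Sigma^{1/2}b$. Put
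$$
v_i=x_i-y,\qquad \sigma_i=|v_i|,\qquad d_{ij}=|x_i-x_j|,\qquad m_i=\begin{cases}\mu_i-q,&i\in S,\\ q-\mu_i,&i\notin S.\end{cases}
$$
Thus $\sigma_i$ is the standard deviation of $\theta_i-a$, and $d_{ij}$ is that of $\theta_i-\theta_j$. For a standard normal variable $G$, let $g(\sigma,m)=\mathbb E(\sigma G-m)^+$. Item $i$ contributes $\ell_i=g(\sigma_i,m_i)$ to the expected loss.

### 2.3. The price of the bound

We seek
$$
P_{I,k}(\gamma)=\sup_{\mu,\Sigma}\frac{\mathrm{ML}(\mu,\Sigma)}{\mathrm{EOC}(\mu,\gamma\Sigma)},\qquad \gamma^*_{I,k}=\inf\{\gamma:P_{I,k}(\gamma)\le1\},
$$
and the analogue of $\gamma^*_{I,k}$ for evaluation covariances. By Jensen's inequality, EOC is nondecreasing in $\Sigma$ in the semidefinite order. Also, $\lambda\mapsto\mathrm{EOC}(\mu,\lambda^2\Sigma)$ is convex and vanishes at $0$, so
$$
C\cdot\mathrm{EOC}(\mu,\Sigma)\le \mathrm{EOC}(\mu,C^2\Sigma)\qquad\text{for }C\ge1. \tag{3}
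$$
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide only universal constants.

## 3. Ratings and structured comparisons

For a fixed slope, the question has an exact answer at every covariance.

**Theorem 1.** *Fix $\Sigma$, $b$, and $k$. The inequality $\mathrm{ML}_b(\mu,\Sigma)\le\mathrm{EOC}(\mu,\gamma\Sigma)$ holds for every $\mu$ if and only if*
$$
\gamma\ \ge\ \max_{i\ne j}\frac{(\sigma_i+\sigma_j)^2}{d_{ij}^2}.
$$

**Proof idea.** As in the interpolation proof of Sudakov–Fernique, we exchange one kind of noise for another gradually. We remove variance from the loss formula and add it to the means as Gaussian noise, recalibrating $q$ throughout. At the optimal $q$, the probabilities of exceeding the threshold sum to the integer $k$. This prevents any one item from holding more than half of the standardized density at the threshold, which gives the derivative the required sign.

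Taking $b=0$ and a diagonal covariance settles the case of ratings alone.

**Corollary 1.**

*(i) If $\Sigma$ is diagonal, then for all $\mu$ and $k$,*
$$
\mathrm{EOC}(\mu,\Sigma)\le \mathrm{ML}(\mu,\Sigma)\le\mathrm{ML}_0(\mu,\Sigma)\le\mathrm{EOC}(\mu,2\Sigma).
$$

*(ii) Let $\xi_i\sim N(\mu_i,\sigma_i^2)$ have any joint law, not necessarily Gaussian. If $\xi_i'\sim N(\mu_i,2\sigma_i^2)$ are independent, then $\mathbb E\operatorname{top}_k(\xi)\le\mathbb E\operatorname{top}_k(\xi')$. Equality holds for $\xi=(G,-G)$ and $k=1$.*

Part (i) brackets the intractable EOC between $\mathrm{ML}_0(\mu,\Sigma/2)$ and $\mathrm{ML}_0(\mu,\Sigma)$. Each requires solving one scalar equation.

To include comparisons, let $D_i=(\Sigma^{-1})_{ii}$. Define the spectral gap $\nu$ as the largest number such that $f^\top\Sigma^{-1}f\ge\nu\min_{c\in\mathbb R}\sum_iD_i(f_i-c)^2$ for all $f\in\mathbb R^I$.

**Corollary 2.** *Let $\Sigma$ be an evaluation covariance with comparison weight at most $\tau$.*

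*(i) For all $\mu$ and $k$, $\mathrm{ML}(\mu,\Sigma)\le\mathrm{EOC}(\mu,2(1+s\tau)\Sigma)$. For every $s$, $\tau\ge0$, and $k$, no smaller factor works for all such posteriors and all pool sizes.*

*(ii) For all $\mu$ and $k$, $\mathrm{ML}(\mu,\Sigma)\le\mathrm{EOC}(\mu,(4/\nu)\Sigma)$.*

Part (ii) shows that heavy use of comparisons need not loosen the bound. For example, if all $c_i$ are equal and all $c_{ij}$ are equal, then $\nu\ge1$ however large $\tau$ is.

## 4. Arbitrary correlation

In general, the slope must depend on the means. Suppose that $x_1=x_2\ne x_3=x_4$. Any fixed $y$ is far from one of the two pairs. If that pair is tied at the cutoff and the other means are far away, EOC is nearly zero at any given inflation while the loss is not. The results of this section therefore fail for the constant threshold and for the threshold that tracks the average utility.

### 4.1. Balanced thresholds

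Fix allowances $\eta_i>0$ and a nonempty closed interval $K\subseteq\mathbb R$. A threshold is *balanced* if it minimizes $\max_i\ell_i/\eta_i$ over $(q,y)\in K\times\mathbb R^I$. Write $\rho$ for the minimum, and call item $i$ *active* if $\ell_i=\rho\eta_i$. Clearly $\mathrm{ML}\le\rho\sum_i\eta_i$.

**Lemma 1.** *A balanced threshold exists, $\rho>0$, and the following hold.*

*(i) The convex hull of the active $v_i$ contains $0$.*

*(ii) If no item in $S$ is active, $q$ is the right endpoint of $K$. If no item outside $S$ is active, $q$ is the left endpoint.*

*(iii) If both sides have active items, some active $i\in S$ and $j\notin S$ satisfy $d_{ij}^2\ge\sigma_i^2+\sigma_j^2$.*

This adapts the smallest-enclosing-ball argument behind the theorem of Jung (1901).

### 4.2. Trading inflation against a constant

**Theorem 2.** *Let $I\ge4$.*

*(i) If $0<\gamma<2$ and $2\le k\le I-2$, then $P_{I,k}(\gamma)=\infty$.*

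*(ii) For all $\gamma\ge2$ and $1\le k<I$,*
$$
P_{I,k}(\gamma)\ \asymp\ \sqrt{\frac{\log I}{\gamma}}\left(\frac{I}{\sqrt{\log I}}\right)^{1/\gamma}.
$$

In particular, $\mathrm{ML}(\mu,\Sigma)\lesssim\sqrt I(\log I)^{1/4}\,\mathrm{EOC}(\mu,2\Sigma)$. As the covariance is scaled down, the optimal affine threshold therefore retains at least half the decay exponent of EOC under any correlation. The restriction on $k$ in (i) is needed: for $k=1$, using the leader's utility as the threshold gives $\mathrm{ML}\le(I-1)\mathrm{EOC}$.

### 4.3. Removing the constant

Theorem 2 gives $\gamma^*_{I,k}\asymp\log I$. A finer argument identifies the leading constant.

**Theorem 3.** *As $I\to\infty$, $\gamma^*_{I,k}=(\pi+o(1))\log I$, uniformly in $k$.*

**Proof idea.** At this inflation, a balanced threshold that exceeds suitable allowances can have active items on only one side. They surround the threshold and lie within about $\sqrt{2\log I}$ standard deviations of it. Among directions that surround the origin, two opposite ones have the smallest expected Gaussian maximum, $\sqrt{2/\pi}$. The squared ratio of these two numbers is $\pi\log I$.

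Comparisons alone can produce this worst case. For $k=1$, it arises when the pool is split in half and comparisons are made only within the halves (Appendix C.2).

## 5. Budget allocation

Consider the static allocation problem with the means held fixed. A continuous design $n\ge0$ has a linear cost with positive coefficients. It yields precision $\Lambda(n)=\Lambda_0+\sum_e n_eH_e$, where $\Lambda_0\succ0$ and $H_e\succeq0$ is the fixed information matrix of evaluation $e$. Suppose that $\Lambda_0\preceq\sum_en_e^0H_e$ for some design $n^0$ of cost $R_0$. Let $\mathrm{OPT}(R)$ be the least $\mathrm{EOC}(\mu,\Lambda(n)^{-1})$ attainable with budget $R$.

**Corollary 3.** *Suppose that $\gamma\ge1$ and $\mathrm{ML}(\mu,\Sigma)\le P\cdot\mathrm{EOC}(\mu,\gamma\Sigma)$ for every attainable $\Sigma$. A design that minimizes $\mathrm{ML}$ with budget $\gamma R+(\gamma-1)R_0$ has EOC at most $P\cdot\mathrm{OPT}(R)$.*

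With independent items and ratings alone, minimizing the surrogate with budget $2R+R_0$ is thus at least as good as minimizing EOC with budget $R$. With arbitrary evaluations, a factor $(\pi+o(1))\log I$ suffices.

## 6. Concluding remarks

We have found the sharp price of replacing EOC by mismatch loss for ratings, for bounded comparison weight, and asymptotically for arbitrary correlation. The results also show what optimizing the slope contributes: under general correlation, no reverse bound holds without it.

The guarantees concern the Gaussian posterior and the static surrogate. They do not bound the terminal EOC of the greedy adaptive policy. The exact value of $\gamma^*_{I,k}$ for a finite pool also remains open.

## References

Agrawal S, Ding Y, Saberi A, Ye Y (2012) Price of correlations in stochastic optimization. *Operations Research* 60.

Chatterjee S (2005) An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

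Chen CH, He D, Fu M, Lee LH (2008) Efficient simulation budget allocation for selecting an optimal subset. *INFORMS Journal on Computing* 20.

Goldberger M, Rudi N (2026a) Selecting the best few with human evaluators: Adaptively combining ratings and pairwise comparisons. arXiv:2610.26380.

Goldberger M, Rudi N (2026b) A simple and general approach to top-$k$ selection. arXiv:2610.26407.

Jung H (1901) Über die kleinste Kugel, die eine räumliche Figur einschliesst. *J. Reine Angew. Math.* 123.

Lai TL, Robbins H (1976) Maximally dependent random variables. *Proc. Natl. Acad. Sci. USA* 73.

Latała R, Strzelecka M (2019) Two-sided estimates for order statistics of log-concave random vectors. arXiv:1901.01587.

Linhart J (1977) Kantenlängensumme, mittlere Breite und Umkugelradius konvexer Körper. *Archiv der Mathematik* 29.

Liu J (2025) Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

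Meilijson I, Nádas A (1979) Convex majorization with an application to the length of critical paths. *Journal of Applied Probability* 16.

Opper M, Archambeau C (2009) The variational Gaussian approximation revisited. *Neural Computation* 21.

van Handel R (2025) On the subgaussian comparison theorem. arXiv:2512.18588.

## Appendix A. Proofs of results in §3

### A.1. Conventions

The function $g$ is convex and positively homogeneous, hence subadditive. It is strictly increasing in $\sigma\ge0$. In $m$, it is nonincreasing, $1$-Lipschitz, and strictly decreasing wherever it is positive. Moreover, $(-m)^+\le g(\sigma,m)\le\sigma+(-m)^+$.

Write $g(\sigma,m)=\sigma\psi(m/\sigma)$, where $\psi(z)=\phi(z)\int_0^\infty ue^{-zu-u^2/2}\,du$. For $z\ge0$,
$$
\psi(z)\asymp\frac{e^{-z^2/2}}{1+z^2},\qquad e^{-z^2}\lesssim\psi(z)\le e^{-z^2/2}. \tag{A.1}
$$

We use three reductions.

- *Singular examples are allowed.* Both ML, as a minimum over $(q,y)$, and EOC are Lipschitz in the points $x_i$.
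- *Examples can be padded.* Adding selected or rejected items with means tending to $+\infty$ or $-\infty$ cannot lower ML. EOC tends to its original value, since the opportunity cost is dominated by $\sum_i|\theta_i-\mu_i|$.
- *The sides can be exchanged.* Replacing $(\theta,k)$ by $(-\theta,I-k)$ preserves both quantities.

### A.2. Proof of Theorem 1

*Necessity.* Fix $i\ne j$ and set $\mu_i=\mu_j=0$, with $i\in S$ and $j\notin S$. Send $k-1$ other means to $+\infty$ and the rest to $-\infty$. Subadditivity gives $\mathrm{ML}_b\ge g(\sigma_i+\sigma_j,0)=(\sigma_i+\sigma_j)\phi(0)$, while $\mathrm{EOC}(\mu,\gamma\Sigma)\to\sqrt\gamma\,d_{ij}\phi(0)$.

*Sufficiency.* By continuity in $b$ and $\gamma$, we may assume that all $\sigma_i>0$. For $h\in\mathbb R^I$ and $u>0$, define
$$
U(h,u)=\min_q\Big\{kq+\sum_ig(\sqrt u\,\sigma_i,\,q-h_i)\Big\}.
$$
By (2), $U(\mu,1)=\operatorname{top}_k(\mu)+\mathrm{ML}_b(\mu,\Sigma)$. Since $\operatorname{top}_k(h)=\min_q\{kq+\sum_i(h_i-q)^+\}$,
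$$
0\le U(h,u)-\operatorname{top}_k(h)\le\sqrt u\sum_i\sigma_i. \tag{A.2}
$$

**Step 1: derivatives.** Let $z_i=(h_i-q)/(\sqrt u\sigma_i)$. The minimizing $q$ is the unique solution of $\sum_i\Phi(z_i)=k$, and it is smooth by the implicit function theorem. Put $w_i=\phi(z_i)/(\sqrt u\sigma_i)$ and $W=\sum_iw_i$. Then $\partial U/\partial h_i=\Phi(z_i)$ and $\partial q/\partial h_j=w_j/W$, and
$$
\partial_uU=\tfrac12\sum_iw_i\sigma_i^2,\qquad \nabla_h^2U=\frac1W\sum_{i<j}w_iw_j(e_i-e_j)(e_i-e_j)^\top.
$$

**Step 2: no item dominates.** Let $\|p\|$ denote the distance from $p$ to the nearest integer. Set $J(p)=\phi(\Phi^{-1}(\min\{p,1/2\}))$ for $p\ge0$. This function is concave and nondecreasing with $J(0)=0$, hence subadditive. Also, $\phi(z_i)=J(\|\Phi(z_i)\|)$.

Because $\sum_i\Phi(z_i)$ is an integer, $\|\Phi(z_i)\|\le\sum_{j\ne i}\|\Phi(z_j)\|$. Thus $\phi(z_i)\le\sum_{j\ne i}\phi(z_j)$. Each of the numbers $r_i=w_i\sigma_i=\phi(z_i)/\sqrt u$ is therefore at most half their sum, so $2\sum_ir_i^2\le(\sum_ir_i)^2$.

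**Step 3: interpolation.** By the hypothesis on $\gamma$ and Step 2,
$$
\begin{aligned}
\gamma\operatorname{tr}(\Sigma\nabla_h^2U)&\ge\frac1W\sum_{i<j}w_iw_j(\sigma_i+\sigma_j)^2\\
&=\sum_iw_i\sigma_i^2+\frac{(\sum_ir_i)^2-2\sum_ir_i^2}{W}\ \ge\ 2\,\partial_uU.
\end{aligned}
$$
Let $X\sim N(0,\gamma\Sigma)$ and $F(u)=\mathbb E\,U(\mu+\sqrt{1-u}\,X,u)$. The derivatives in Step 1 are bounded when $u$ is bounded away from $0$. Gaussian integration by parts therefore gives, on $(0,1)$,
$$
F'(u)=\mathbb E\big[\partial_uU-\tfrac\gamma2\operatorname{tr}(\Sigma\nabla_h^2U)\big]\le0.
$$
With (A.2), we obtain $U(\mu,1)=F(1)\le F(0+)=\mathbb E\operatorname{top}_k(\mu+X)$. Subtract $\operatorname{top}_k(\mu)$. ∎

### A.3. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* For diagonal $\Sigma$ and $b=0$, we have $d_{ij}^2=\sigma_i^2+\sigma_j^2\ge(\sigma_i+\sigma_j)^2/2$. This proves (i). For (ii), take expectations in $\operatorname{top}_k(\xi)\le kq+\sum_i(\xi_i-q)^+$, minimize over $q$, and apply (i). In the stated equality case, both sides are $\sqrt{2/\pi}$. ∎

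*Proof of Corollary 2.* (i) Let $r=s\tau/(1+s\tau)<1$ and $f=\Sigma e_j$. For $i\ne j$, (1) gives $D_if_i=\sum_{l\ne i}c_{il}f_l$, so $|f_i|\le r\|f\|_\infty$. Hence $\|f\|_\infty=f_j$ and $|\Sigma_{ij}|\le r\Sigma_{jj}$. The same holds with $i$ and $j$ exchanged. For $b=0$, it follows that
$$
d_{ij}^2\ge(1-r)(\sigma_i^2+\sigma_j^2)\ge\frac{(\sigma_i+\sigma_j)^2}{2(1+s\tau)},
$$
and Theorem 1 applies.

For sharpness, padding reduces the problem to $k=1$. Give items $1$ and $2$ mean $0$, with $c_1=c_2=1/s$, $c_{12}=\tau$, and $S=\{1\}$. They have a common standard deviation $\sigma$ and correlation $r$, so $4\sigma^2/d_{12}^2=2(1+s\tau)$. Add $n$ uncompared items with mean $-M<0$ and $x_i=0$, which is the limit $c_i\to\infty$.

The threshold $(q,y)=(0,0)$ has loss $B=2\sigma\phi(0)$. An optimal threshold therefore has $q\le B$ and $n\,g(|y|,M+B)\le B$. This forces $y\to0$ as $n\to\infty$, so $\mathrm{ML}\ge(\sigma_1+\sigma_2)\phi(0)\to B$. Meanwhile, $\mathrm{EOC}(\mu,\gamma\Sigma)$ does not depend on $n\ge1$ and tends to $\sqrt\gamma\,d_{12}\phi(0)$ as $M\to\infty$. Hence $\gamma\ge4\sigma^2/d_{12}^2$ is necessary.

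(ii) Take $b_i=D_i/\sum_lD_l$. Then $c=b^\top f$ attains the minimum in the definition of $\nu$, and
$$
\sigma_i^2=\sup_{f\ne0}\frac{(f_i-b^\top f)^2}{f^\top\Sigma^{-1}f}\le\frac1{\nu D_i}.
$$
By (1), $\Sigma^{-1}\preceq2\operatorname{diag}(D)$. Thus $d_{ij}^2\ge(D_i^{-1}+D_j^{-1})/2\ge\nu(\sigma_i+\sigma_j)^2/4$, and Theorem 1 applies. ∎

## Appendix B. Proof of Theorem 2

### B.1. Supporting lemmas

*Proof of Lemma 1.* On a sublevel set, the inequalities $\ell_i\ge(-m_i)^+$ bound $q$ from both sides. The growth of $g$ in $\sigma$ then bounds $y$. So a minimizer exists, and $\rho>0$ because $\sum_i\ell_i\ge\mathrm{EOC}>0$.

If (i) failed, some direction would have positive inner product with every active $v_i$. A small move of $y$ in that direction would lower every active loss, a contradiction. If (ii) failed, a small move of $q$ would do the same.

For (iii), suppose that $\langle v_i,v_j\rangle>0$ for all active $i\in S$ and $j\notin S$. Split the convex combination in (i) by side, as $u+u'=0$. If both parts carry positive weight, then $\langle u,u'\rangle>0$, which is impossible. If only one does, it is the zero vector yet has positive inner product with an active vector from the other side, which is also impossible. So some active pair has $\langle v_i,v_j\rangle\le0$. ∎

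Let $t>1$ solve $te^{t^2/2}=I$, and put
$$
Q=\frac t{\sqrt\gamma}\,e^{t^2/(2\gamma)}=\frac t{\sqrt\gamma}\Big(\frac It\Big)^{1/\gamma}.
$$
Since $\log I\le t^2\le2\log I$, Theorem 2(ii) is the statement $P_{I,k}(\gamma)\asymp Q$.

**Lemma B.1.** *Let $\gamma\ge2$ and $\ell_i=g(\sigma_i,m_i)$ for $i=1,2$. If $\ell_1\ge\ell_2\ge\ell_1/I>0$ and $\Delta=m_1+m_2\ge0$, then*
$$
\ell_1\lesssim Q\cdot g\Big(\sqrt{\gamma(\sigma_1^2+\sigma_2^2)},\ \Delta\Big).
$$

*Proof.* The hypotheses exclude $\sigma_1=\sigma_2=0$, so scale to $\sigma_1^2+\sigma_2^2=1$. By (A.1), it suffices to prove
$$
\ell_1\lesssim B:=\frac{t\,e^{(t^2-\Delta^2)/(2\gamma)}}{1+\Delta^2/\gamma}.
$$
For $\alpha>0$, the function $x^+e^{-\alpha x}$ is at most $1/\alpha$ and has integral $1/\alpha^2$. Exponential tilting of $\sigma G-m$ therefore gives
$$
g(\sigma,m)\le e^{\alpha^2\sigma^2/2-\alpha m}\min\Big\{\frac1\alpha,\frac1{\sigma\alpha^2}\Big\}. \tag{B.1}
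$$
We will use that one of the $\sigma_i$ is at least $1/\sqrt2$.

**Case 1: $\Delta\le t$.** Let $\ell'=g(\sigma_1,m_1+t-\Delta)$, so that $\ell_1-(t-\Delta)\le\ell'\le\ell_1$. By (B.1) with $\alpha=t$,
$$
\ell'^2\le I\ell'\ell_2\le\sqrt2\,I\,t^{-3}e^{-t^2/2}=\sqrt2/t^2.
$$
Thus $\ell_1\le t-\Delta+2/t$. On the other hand, $e^x\ge1+x$ gives
$$
B\ge\frac{\gamma t+t^2(t-\Delta)/2}{\gamma+t^2}\ge\max\Big\{\frac{t-\Delta}2,\frac1{2t}\Big\}.
$$

**Case 2: $\Delta>t$.** We claim that
$$
\ell_1\lesssim\sqrt{It}\,\Delta^{-2}e^{-\Delta^2/4}. \tag{B.2}
$$
By (B.1) with $\alpha=\Delta$, we have $\ell_1^2\le I\ell_1\ell_2\lesssim I\Delta^{-3}e^{-\Delta^2/2}$. This gives (B.2) if $\Delta\le5t$. If both $\sigma_i\ge1/4$, the factor $\Delta^{-3}$ improves to $\Delta^{-4}$, which again gives (B.2).

In the remaining case, $\sigma_1+\sigma_2\le5/4$ and $I\le e^{t^2}\le e^{\Delta^2/25}$. Let $X_i=\sigma_iG-m_i$ with a common $G$. The events $\{X_i>0\}$ are nested, so $(X_1+X_2)^+\ge X_i^+$ for the index with the smaller event. Hence $\ell_2\le g(5/4,\Delta)\lesssim e^{-8\Delta^2/25}$. Then $\ell_1\le I\ell_2\lesssim e^{-7\Delta^2/25}$, which implies (B.2) because $7/25>1/4$.

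The right side of (B.2) equals $t\Delta^{-2}e^{(t^2-\Delta^2)/4}$. This is at most $2B$, since $\gamma\ge2$ and $\Delta>t>1$. ∎

### B.2. The upper bound

Let $E=\mathrm{EOC}(\mu,\gamma\Sigma)$. Under $N(\mu,\gamma\Sigma)$, let $a^*$ be the midpoint of the $k$th and $(k+1)$th largest utilities. Let $\ell_i^*$ be item $i$'s expected loss against $a^*$. Since $(\theta_j-\theta_i)^+\le(a^*-\theta_i)^++(\theta_j-a^*)^+$,
$$
\sum_i\ell_i^*=E,\qquad \ell_i^*+\ell_j^*\ge g(\sqrt\gamma\,d_{ij},\ \mu_i-\mu_j)\quad(i\in S,\ j\notin S). \tag{B.3}
$$
Take $K=\mathbb R$ and $\eta_i=\max\{\ell_i^*,E/I\}$. Then $E/I\le\eta_i\le E$ and $\sum_i\eta_i\le2E$.

By Lemma 1(ii) and (iii), there are active $i\in S$ and $j\notin S$ with $d_{ij}^2\ge\sigma_i^2+\sigma_j^2$. Their losses are within a factor $I$ of each other, and $m_i+m_j=\mu_i-\mu_j\ge0$. Lemma B.1 and (B.3) give
$$
\rho\max\{\eta_i,\eta_j\}\lesssim Q(\ell_i^*+\ell_j^*)\le2Q\max\{\eta_i,\eta_j\}.
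$$
Therefore $\mathrm{ML}\le2\rho E\lesssim QE$.

### B.3. The lower bounds

For (i), take orthonormal vectors $f,f'$. Place two selected items with mean $\Delta>0$ at $\pm f$, and two rejected items with mean $-\Delta$ at $\pm f'$. By convexity and symmetry, $(q,y)=(0,0)$ is optimal, so $\mathrm{ML}=4\psi(\Delta)$. Summing over the four possible swaps gives
$$
\mathrm{EOC}(\mu,\gamma\Sigma)\le4\sqrt{2\gamma}\,\psi\big(\Delta\sqrt{2/\gamma}\big).
$$
For $\gamma<2$, the ratio diverges as $\Delta\to\infty$. Padding gives (i).

For (ii), assume $k\le I/2$ by symmetry, and let $n=2\lfloor(I-k)/2\rfloor\ge I/3$. Before padding, place one selected item with mean $\Delta\ge0$ at $0$. Place $n$ rejected items with mean $0$, half at $f$ and half at $-f$. Again $y=0$ is optimal, so
$$
\mathrm{ML}\ge L-\Delta,\qquad \mathrm{EOC}(\mu,\gamma\Sigma)=2\sqrt\gamma\,\psi(\Delta/\sqrt\gamma),\qquad L:=\min_q\{q+n\psi(q)\}. \tag{B.4}
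$$
If $\gamma\ge L^2/2$, take $\Delta=0$. Otherwise take $\Delta=L-\gamma/L$, so that $\Delta\ge L/2$ and $\Delta^2\ge L^2-2\gamma$. In both cases, (A.1) shows that the ratio is $\gtrsim L\gamma^{-1/2}e^{L^2/(2\gamma)}$.

The minimum defining $L$ is attained at $z=\Phi^{-1}(1-1/n)\ge0$, and $L=n\phi(z)\ge z$. Hence
$$
Le^{L^2/2}\ge n/\sqrt{2\pi}\ge te^{t^2/2}/8.
$$
If $L<t$, this implies $Le^{L^2/(2\gamma)}\ge te^{t^2/(2\gamma)}/8$. If $L\ge t$, that inequality is immediate. Thus $P_{I,k}(\gamma)\gtrsim Q$. ∎

## Appendix C. Proof of Theorem 3

### C.1. A geometric lemma

The next proof combines Maurey's sampling argument with the Voronoi-cell argument that Linhart (1977) used to bound mean width in terms of circumradius.

**Lemma C.1.** *For each $c\in(0,\sqrt{2/\pi})$, there are an integer $n$ and a number $p>0$ with the following property. Every finite family of unit vectors $u_j$ whose convex hull contains $0$ has a nonempty subfamily $H$, with $|H|\le n$, such that for all weights $\sigma_j\ge0$,*
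$$
\mathbb E\max_{j\in H}\sigma_j\big(\langle u_j,Z\rangle-c\big)\ \ge\ p\max_{j\in H}\sigma_j.
$$

*Proof.* Let $3\kappa=\sqrt{2/\pi}-c$ and $n\ge\kappa^{-2}$. Draw $n$ vectors independently from a mean-zero distribution on the family. Their average has expected squared norm $1/n$. So some subfamily $H$ of size at most $n$ has a point $w$ in its convex hull with $|w|\le n^{-1/2}\le\kappa$.

Put $\tilde u_j=(u_j-w)/|u_j-w|$. Let $C_j$ be the set of $z$ for which $j$ is the first maximizer of $\langle\tilde u_j,z\rangle$ over $H$. This maximum is always nonnegative, and $C_j$ is closed under adding positive multiples of $\tilde u_j$. Given the component of $Z$ orthogonal to $\tilde u_j$, the event $Z\in C_j$ is therefore either empty or restricts $\langle\tilde u_j,Z\rangle$ to an upper half-line within $[0,\infty)$. Since $\mathbb E[G\mid G>r]\ge\sqrt{2/\pi}$ for $r\ge0$,
$$
\mathbb E[\langle u_j-w,Z\rangle;\,C_j]\ge(1-\kappa)\sqrt{2/\pi}\;\mathbb P(C_j)\ge(c+2\kappa)\,\mathbb P(C_j).
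$$
Consequently,
$$
\mathbb E[\langle u_j,Z\rangle-c-\kappa;\,C_j]\ge\mathbb E[\langle w,Z\rangle+\kappa;\,C_j]\ge-g(|w|,\kappa)\ge-e^{-n\kappa^2/2}.
$$

Scale to $\max_H\sigma_j=1$. Let $M=\max_H\sigma_j(\langle u_j,Z\rangle-c-\kappa)$, with maximizer $j^*$. Summing over the cells gives $\mathbb EM\ge-ne^{-n\kappa^2/2}$. By Cauchy–Schwarz,
$$
\psi(1)\le\mathbb EM^+\le\mathbb E\big[\sigma_{j^*}\max_H|\langle u_j,Z\rangle|\big]\le\sqrt{n\,\mathbb E\sigma_{j^*}}.
$$
The expectation in the lemma is thus at least
$$
\mathbb EM+\kappa\,\mathbb E\sigma_{j^*}\ge\kappa\psi(1)^2/n-ne^{-n\kappa^2/2}=:p,
$$
which is positive for large $n$. ∎

### C.2. The lower bound

Taking $\Delta=0$ in (B.4) gives $\gamma^*_{I,k}\ge\pi L^2/2$. There, $L\ge\Phi^{-1}(1-3/I)\sim\sqrt{2\log I}$.

For the example mentioned in §4.3, let $I$ be even and $k=1$. Compare all pairs within each half many times, with evenly split outcomes. The Laplace means are $0$, and in the limit the $x_i$ take two distinct values, each $I/2$ times. Translating and scaling these values to $\pm f$ preserves the ratio of ML to EOC. By (2), we then have $\mathrm{ML}=\min_q\{q+I\psi(q)\}$ and $\mathrm{EOC}(\mu,\gamma\Sigma)=\sqrt{2\gamma/\pi}$, which gives the same asymptotic bound.

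### C.3. The upper bound

Fix $c\in(0,\sqrt{2/\pi})$ and $\varepsilon\in(0,1)$. Set $\lambda=(1+\varepsilon)\sqrt{2\log I}/c$ and $\gamma=\lambda^2$. Throughout, $I$ is large in terms of $c$ and $\varepsilon$ only. Define $a^*$ and $\ell_i^*$ as in (B.3), and scale the instance so that $E=1$.

Take a balanced threshold with
$$
\eta_i=(1+\varepsilon)\ell_i^*+\varepsilon/I,\qquad K=\{q:\ m_i\ge-\ell_i^*\text{ for all }i\}.
$$
The interval $K$ contains the $k$th largest mean, so it is nonempty. We show that $\rho\le1$. Then $\mathrm{ML}\le1+2\varepsilon$, and (3) gives $\gamma^*_{I,k}\le(1+2\varepsilon)^2\lambda^2$. Letting $\varepsilon\downarrow0$ and $c\uparrow\sqrt{2/\pi}$ proves the theorem.

Suppose instead that $\rho>1$.

**Step 1: two estimates.** Every active item has $\eta_i<\ell_i\le\sigma_i+\ell_i^*$. Hence it satisfies
$$
\sigma_i>0,\qquad \ell_i^*\le\sigma_i/\varepsilon,\qquad \ell_i\ge\rho\varepsilon/I. \tag{C.1}
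$$
Next, suppose that $z\ge c\lambda$ and $\sigma\psi(z)\ge\rho\varepsilon/I$. By (A.1), $\sigma\ge\rho\varepsilon e^{\delta z^2}$ with $\delta=(1-(1+\varepsilon)^{-2})/2$, while $\psi(2z/\lambda)\gtrsim e^{-4z^2/\lambda^2}$. For large $I$, it follows that
$$
\sigma\ge16\rho\qquad\text{and}\qquad\lambda\sigma\,\psi(2z/\lambda)>2. \tag{C.2}
$$

**Step 2: only one side is active.** Otherwise, take the pair $i,j$ from Lemma 1(iii). Put $\sigma=\max\{\sigma_i,\sigma_j\}$ and $z=\max\{m_i,m_j\}/\sigma\ge0$. By (B.3),
$$
1\ge\ell_i^*+\ell_j^*\ge g(\lambda\sigma,2\sigma z)=\lambda\sigma\,\psi(2z/\lambda).
$$
Applying (C.1) to the item with the larger margin gives $\sigma\psi(z)\ge\rho\varepsilon/I$. So (C.2) forces $z<c\lambda$. The display and (C.1) then give $2\sigma/\varepsilon\ge\lambda\sigma\psi(2)$, which is false for large $I$.

Exchanging sides if necessary, assume that all active items lie outside $S$. By Lemma 1(ii), some $h\in S$ has $m_h=-\ell_h^*\le0$. Then $\phi(0)\sigma_h\le\ell_h\le3\rho$, so $\sigma_h\le8\rho$.

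**Step 3: every active $j$ has $m_j<c\lambda\sigma_j$.** Otherwise, (C.2) applies with $\sigma=\sigma_j$ and $z=m_j/\sigma_j$. It gives $d_{hj}\ge\sigma_j-\sigma_h\ge\sigma_j/2$. Since $\mu_h-\mu_j\le m_j$, (B.3) yields the contradiction
$$
1\ge g(\lambda\sigma_j/2,\ m_j)=\tfrac12\lambda\sigma_j\,\psi(2z/\lambda)>1.
$$

**Step 4: contradiction.** Realize the inflated utilities as $\mu_i+\lambda\langle x_i,Z\rangle$, and let $Y=a^*-q-\lambda\langle y,Z\rangle$. Then
$$
\ell_h^*=\mathbb E\big(Y-\lambda\langle v_h,Z\rangle-m_h\big)^+\ge\mathbb EY+\ell_h^*,
$$
so $\mathbb EY\le0$. For $j\notin S$, we have $\ell_j^*=\mathbb E(\lambda\langle v_j,Z\rangle-m_j-Y)^+$.

By Lemma 1(i), Lemma C.1 applies to the active directions $u_j=v_j/\sigma_j$. For the resulting subfamily $H$, Step 3 and (C.1) give
$$
\mathbb EY\ \ge\ \mathbb E\max_{j\in H}\big(\lambda\langle v_j,Z\rangle-m_j\big)-\sum_{j\in H}\ell_j^*\ \ge\ \Big(\lambda p-\frac n\varepsilon\Big)\max_{j\in H}\sigma_j.
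$$
Here $n$ and $p$ depend only on $c$. The right side is positive for large $I$, a contradiction. ∎

## Appendix D. Proof of Corollary 3

Let $n^*$ attain $\mathrm{OPT}(R)$. The design $n'=\gamma n^*+(\gamma-1)n^0$ fits the enlarged budget and satisfies $\Lambda(n')\succeq\gamma\Lambda(n^*)$. If $\hat n$ minimizes ML within that budget, then
$$
\begin{aligned}
\mathrm{EOC}(\mu,\Lambda(\hat n)^{-1})&\le\mathrm{ML}(\mu,\Lambda(\hat n)^{-1})\le\mathrm{ML}(\mu,\Lambda(n')^{-1})\\
&\le P\cdot\mathrm{EOC}(\mu,\gamma\Lambda(n')^{-1})\le P\cdot\mathrm{OPT}(R).
\end{aligned}
$$
The last step uses the monotonicity of EOC in the covariance. ∎
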